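# Inapproximability of toll optimization on planar networks and a sharp threshold in the presence of subsidies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel toll-setting problem with lower bounds on the tolls, posed on a planar directed network with $m$ tolled arcs. For one commodity and any fixed negative lower bound, we show that no polynomial-time algorithm approximates the optimal revenue within $(\frac12-\varepsilon)\log_2 m$, unless P = NP. Hence the ratio $\frac12\log_2 m+1$ of Roch, Savard and Marcotte is optimal in this setting, including its leading constant. We then treat acyclic planar networks in which a subsidy may cover only an arbitrarily small fixed fraction of the cost of an arc. There, no constant ratio is possible unless P = NP, and no ratio $o(\log m/\log\log m)$ is possible under the Exponential Time Hypothesis. Finally, for nonnegative tolls and assuming P ≠ NP, we exclude the ratio $K-\varepsilon$ for $K$ commodities with unequal demands, and every ratio $2^{\mathrm{poly}(m)}$ for one commodity when a single lower bound is positive. The planar problem with one commodity and all lower bounds equal to zero is not settled here.

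## 1 Introduction

In a bilevel program, a leader chooses a vector $x$, knowing that a follower will respond with a solution $y$ of an optimization problem that depends on $x$. Mefo Kue, Raasch and Zemkoho [9] study the class

$$
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad Dx\le d,\quad y\in\operatorname{Argmin}\{x^\top y\mid Ay\le b\},\tag{1.1}
$$

in which the leader selects the cost vector of a linear program. Their main application, and our subject, is the toll-setting problem of Labbé, Marcotte and Savard [8].

In this problem, the arcs of a directed network are divided into a set $\mathcal A_1$ of $m$ tolled arcs and a set $\mathcal A_2$ of toll-free arcs. Each arc has a rational cost $c_a\ge0$, and each tolled arc has a lower bound $l_a\in\mathbb Q\cup\{-\infty\}$. Commodity $j=1,\dots,K$ has an origin $s_j$, a destination $t_j$, a demand $d_j>0$ and at least one toll-free route. Let $Y_j$ be the set of nonnegative unit flows from $s_j$ to $t_j$, and put $T_a:=0$ on $\mathcal A_2$. The problem reads

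$$
\begin{array}{rl}
\displaystyle\max_{T,y}&\displaystyle\sum_{j=1}^K d_j\sum_{a\in\mathcal A_1}T_a\,y^j_a\\[2mm]
\text{s.t.}&T_a\ge l_a\quad(a\in\mathcal A_1),\\[1mm]
&y^j\in\operatorname{Argmin}\{(c+T)^\top y\mid y\in Y_j\}\quad(j=1,\dots,K).
\end{array}\tag{1.2}
$$

The substitution $x=c+T$ brings it into the form (1.1); see [9, Section 5]. Because global solutions are difficult to obtain, [9] computes stationary points by a Newton-type method and tests it on two small planar networks. This leads to our question: how much of the optimal revenue can any efficient method guarantee on planar networks, the usual model of a road system?

The lower bounds matter here. To see this, consider one commodity with unit demand from $s$ to $t$ on the network with

$$
\begin{array}{ll}
\text{tolled arcs}&(s,u),\ (u,v),\ (v,t)\ \text{ of cost }0,\\
\text{toll-free arcs}&(s,v),\ (u,t)\ \text{ of cost }1,\quad (s,t)\ \text{ of cost }3.
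\end{array}\tag{1.3}
$$

With nonnegative tolls the revenue is at most $2$. The tolls $3,-3,3$, which subsidize the middle arc, give the revenue $3$. Cristi and Schröder [3] show that the gain from subsidies can be logarithmic in $m$.

For one commodity, Roch, Savard and Marcotte [10] prove strong NP-hardness, with or without subsidies. They also give an algorithm with approximation ratio $\frac12\log_2m+1$, and show that this ratio is tight with respect to a natural relaxation. For nonnegative tolls, Joret [6] proves APX-hardness, and Briest, Chalermsook, Khanna, Laekhanukit and Nanongkai [1] exclude the ratio $2-\varepsilon$. To our knowledge, the latter is the best published bound for one commodity. For pricing games with many weighted followers, a polynomial lower bound is given in [2]. The reductions in [1, 6, 10] penalize inconsistent choices by toll-free shortcuts between distant parts of the network, so they do not produce planar networks.

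We prove that the following ratios cannot be achieved in polynomial time. The assumption is P ≠ NP, except where the Exponential Time Hypothesis (ETH) is mentioned.

| Commodities | Lower bounds | Network | Excluded ratio | Theorem |
|---|---|---|---|---|
| $1$ | any fixed $l<0$ | planar | $(\frac12-\varepsilon)\log_2m$ | 4.2 |
| $1$ | $-\delta c_a$, any fixed $\delta\in(0,1)$ | planar, acyclic | any constant; $o(\log m/\log\log m)$ under ETH | 5.3 |
| $K\ge2$, unequal demands | $0$ | planar | $K-\varepsilon$; $m^{1-\varepsilon}$ if $K$ is part of the input | 6.1 |
| $1$ | $0$, except one positive bound | planar, acyclic | $2^{m^p}$, any fixed $p$ | 6.2 |

The first line is the main result. It determines the best possible ratio up to a factor $1+o(1)$ and shows that, when subsidies are allowed, planar networks are as hard as general ones.

We keep the shortcut idea of [10], but let the shortcuts cross the follower's route. The crossings are harmless because the tolls on the route can absorb any change of the lower level dual variables; cf. Section 3. In Section 4, this gives a grid for which it is NP-hard to decide whether it can replace the subsidized arc in (1.3). We insert the grid into a recursion modelled on the tight examples of [10]. Section 5 removes directed cycles and negative travel costs. It amplifies the gap by substituting a network into its own arcs, as is done for longest paths in [7]. Section 6 deals with nonnegative tolls.

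## 2 Preliminaries

Numbers are encoded in binary, logarithms are to base 2, parallel arcs are allowed, and paths are directed and simple. We write $c(P)$ for the cost of a path $P$ without tolls. An algorithm has *ratio* $\rho(m)$ if it runs in polynomial time and, for all sufficiently large $m$, returns a feasible point of (1.2) whose revenue is at least $1/\rho(m)$ times the optimum. Feasibility includes solvability of the lower level problem, so the tolls may not create a cycle of negative cost.

A network with two distinguished terminals is *plane* if it is drawn without crossings and both terminals lie on the outer face. Replacing an arc of a plane network by a plane network gives a plane network. The result is acyclic if both networks are.

We use the following facts from complexity theory.

- An instance of Set Splitting consists of nonempty subsets $S_1,\dots,S_k$ of a finite set. It is *splittable* if two disjoint sets each meet every $S_i$. Deciding this is NP-complete [4].
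- Partition asks whether given positive integers with sum $2B$ have a subfamily with sum $B$. It is NP-complete [4].
- For every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within $n^{1-\varepsilon}$ [11].
- ETH implies that 3-SAT with $M$ variables cannot be solved in time $2^{o(M)}$ [5].

When $K=1$, we write $s,t$ for the terminals and take unit demand. Let $\mathcal L_0$ be the minimum of $c(P)$ over all $s$–$t$ paths, and $\mathcal L_\infty$ the minimum over the toll-free ones.

**Theorem 2.1** ([10]). *For $K=1$, one can compute in polynomial time nonnegative tolls and a corresponding shortest path with revenue at least $(\mathcal L_\infty-\mathcal L_0)/(\frac12\log m+1)$.*

## 3 Single-level reformulation

In Sections 3–5 we have $K=1$. As in [9], we replace the lower level problem by its optimality conditions. We then eliminate the tolls.

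A *potential* is a real function $\pi$ on the nodes. The *tension* of an arc $(u,v)$, or of a subnetwork with first terminal $u$ and second terminal $v$, is $\pi(v)-\pi(u)$. A potential is *admissible* if

$$
\pi(v)-\pi(u)\le c_a\qquad\text{for all }a=(u,v)\in\mathcal A_2.\tag{3.1}
$$

A toll-free arc is *tight* if (3.1) holds for it with equality. A path is *tight* if all its toll-free arcs are. Nothing is required of tolled arcs.

**Proposition 3.1.** *The following assertions hold.*

*(i) From a feasible point of (1.2) with revenue $R$, one can compute in polynomial time an admissible potential $\pi$ and a tight $s$–$t$ path $P$ with $\pi(t)-\pi(s)-c(P)\ge R$.*

*(ii) Let $\pi$ be admissible and let $P$ be a tight $s$–$t$ path. Put $T_a:=\pi(v)-\pi(u)-c_a$ for $a=(u,v)\in\mathcal A_1$. If $T\ge l$, then $T$ and $P$ form a feasible point of (1.2) with revenue $\pi(t)-\pi(s)-c(P)$.*

**Proof:** For (i), let $(T,y)$ be feasible and let $\pi$ solve the dual of the lower level problem. Then $\pi(v)-\pi(u)\le c_a+T_a$ for every arc $a=(u,v)$, with equality where $y_a>0$. Thus $\pi$ is admissible and $R=\pi(t)-\pi(s)-c^\top y$. Decompose $y$ into a convex combination of $s$–$t$ paths and a circulation. All these paths are tight. Since $c\ge0$, one of them satisfies $c(P)\le c^\top y$.

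As for (ii), $\pi$ is dual feasible for the costs $c+T$, and complementary slackness holds along $P$. Hence $P$ is optimal for the follower, and its cost including tolls is $\pi(t)-\pi(s)$. ∎

**Remark 3.2.** Admissibility gives $\pi(t)-\pi(s)\le\mathcal L_\infty$. By (i), the revenue never exceeds $\mathcal L_\infty-\mathcal L_0$, a bound due to [8]. Theorem 2.1 therefore gives the ratio $\frac12\log m+1$ whenever $l\le0$.

## 4 The approximation threshold with subsidies

Fix an instance $S_1,\dots,S_k$ of Set Splitting. We build a grid $G$ in which every arc has cost zero.

The *columns* of $G$ are the pairs $(e,i)$ with $e\in S_i$, ordered so that columns with the same element $e$ are consecutive. The *lines* are numbered $0,\dots,2k$ from top to bottom. There is one node for each line and column, and the arcs are as follows.

- Neighbouring nodes of a line are joined by two opposite arcs. These arcs are toll-free on lines $0$ and $2k$. They are also toll-free on line $k$ between columns with the same element. All other horizontal arcs are tolled.
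- Neighbouring nodes of column $(e,i)$ are joined by one toll-free arc. It points upwards, with two exceptions called *switches*. The first switch points from line $i-1$ to line $i$, and the second from line $k+i-1$ to line $k+i$.

The terminal $v$ is the leftmost node of line $2k$. The terminal $u$ is a new node, with a single toll-free arc to the leftmost node of line $0$. The network $G$ is plane. It contains no path from $v$ to $u$, since no arc enters $u$.

**Lemma 4.1.** *The grid has the following properties.*

*(i) If the instance is splittable and $\theta\ge0$, there are an admissible potential with values in $\{0,\theta\}$, satisfying $\pi(u)=\theta$ and $\pi(v)=0$, and a tight $u$–$v$ path.*

*(ii) If the instance is not splittable, every admissible potential that has a tight $u$–$v$ path satisfies $\pi(u)\le\pi(v)$.*

**Proof:** For (i), choose a set $X$ such that both $X$ and its complement meet every $S_i$. In column $(e,i)$, select the second switch if $e\in X$ and the first switch otherwise. Put $\pi=\theta$ above the selected switch and $\pi=0$ below it, and put $\pi(u)=\theta$.

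Then $\pi=\theta$ on line $0$ and $\pi=0$ on line $2k$. On line $k$, the value depends only on the element of the column. The selected switches have tension $-\theta$, and all other toll-free arcs have tension $0$. Hence $\pi$ is admissible.

For each $i$, some column $(e,i)$ has $e\in X$, so its first switch is tight. Another has $e\notin X$, so its second switch is tight. Any two consecutive lines are therefore joined by a tight switch. Moving horizontally between these switches gives a tight path.

As for (ii), the path descends from each line to the next through a tight switch. For each $i$, we thus obtain a column $(e_i,i)$ whose first switch is tight and a column $(e_i',i)$ whose second switch is tight. The sets $\{e_1,\dots,e_k\}$ and $\{e'_1,\dots,e'_k\}$ both meet every $S_i$. They cannot be disjoint, so $e_i=e'_{i'}=:e$ for some $i,i'$.

By (3.1), the potential does not decrease when we move down against an upward arc. It stays constant across a tight switch. Hence it is nondecreasing down column $(e,i)$ from line $0$ to line $k$, and down column $(e,i')$ from line $k$ to line $2k$. The opposite toll-free arcs make $\pi$ constant on line $0$, on line $2k$, and on the nodes of line $k$ with element $e$. The arc leaving $u$ lies on the path and is tight. Together, these facts give $\pi(u)\le\pi(v)$. ∎

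So the leader can pay a net subsidy across $G$ exactly when the instance is splittable. We now make the revenue depend on this ability.

**Theorem 4.2.** *Fix $l<0$, rational or $-\infty$. Consider (1.2) on planar networks with one commodity and $l_a=l$ for all $a\in\mathcal A_1$.*

*(i) For every $\varepsilon\in(0,\frac12)$, no algorithm has ratio $(\frac12-\varepsilon)\log m$, unless P = NP.*

*(ii) There is a constant $C$ such that, under ETH, no algorithm has ratio $\frac12\log m-C\log\log m$.*

**Proof:** Let $N_0$ be a single tolled arc of cost zero. For $h\ge1$, let $N_h$ have terminals $s,t$ and consist of

- a copy of $N_{h-1}$ from $s$ to $u$;
- a copy of $G$ from $u$ to $v$;
- a copy of $N_{h-1}$ from $v$ to $t$;
- two toll-free arcs $(s,v)$ and $(u,t)$ of cost $1$.

Draw the three copies from left to right, with $(s,v)$ above them and $(u,t)$ below. This shows that $N_h$ is plane. Our instance is $N_h$ together with a toll-free arc $(s,t)$ of cost $h+2$. We first take $l=-\infty$.

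Suppose that the set system is splittable. We claim that, for every $\theta\ge0$, the network $N_h$ has an admissible potential with values in $\{0,\theta\}$, satisfying $\pi(s)=0$ and $\pi(t)=\theta$, and a tight $s$–$t$ path of cost zero. This is clear for $h=0$. For $h\ge1$, put

$$
\pi(s)=\pi(v)=0,\qquad\pi(u)=\pi(t)=\theta .
$$

The two arcs of cost $1$ have tension zero. The induction hypothesis and Lemma 4.1(i) extend $\pi$ to the three copies and give a tight path of cost zero through each. This proves the claim. With $\theta=h+2$, Proposition 3.1(ii) yields the revenue $h+2$, and all tolls are at least $-(h+2)$.

Now suppose that the set system is not splittable. We claim that every admissible potential on $N_h$ and every tight $s$–$t$ path $P$ satisfy

$$
c(P)\ge h\qquad\text{or}\qquad\pi(t)-\pi(s)-c(P)\le2.\tag{4.1}
$$

This is trivial for $h=0$. For $h\ge1$, the grid cannot be crossed from $v$ to $u$, so there are two cases. If $P$ crosses all three copies, Lemma 4.1(ii) gives

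$$
\pi(t)\le\pi(u)+1\le\pi(v)+1\le\pi(s)+2 .
$$

Otherwise $P$ consists of one tight arc of cost $1$ and a path through one copy of $N_{h-1}$. That arc adds $1$ to both the cost and the tension, so (4.1) follows by induction.

The additional arc $(s,t)$ forces $\pi(t)-\pi(s)\le h+2$ and yields no revenue itself. By (4.1) and Proposition 3.1(i), the revenue is at most $2$.

Consequently, any ratio smaller than $h/2+1$ decides whether the set system is splittable. For finite $l$, the same holds after multiplying all costs and tolls by $|l|/(h+2)$.

Let $g$ be the number of arcs of $G$. The network $N_h$ contains $2^h$ copies of $N_0$ and $2^h-1$ copies of $G$, and each copy of $G$ has at most $g-1$ tolled arcs. Hence $2^h\le m\le2^hg$.

For (i), take $h=\lceil\varepsilon^{-1}\log g\rceil$. The instance has polynomial size, and

$$
(\tfrac12-\varepsilon)\log m\le(\tfrac12-\varepsilon)(1+\varepsilon)h<h/2 .
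$$

For (ii), reduce a 3-SAT formula with $M$ variables to Set Splitting. Then $g\le M^C$ for a constant $C$. Take $h=\lceil\sqrt M\rceil$, so that $h\le\log m\le h+2C\log h$. This gives $\frac12\log m-C\log\log m\le h/2$. The instance has size $2^{O(\sqrt M)}$, so an algorithm with this ratio would contradict ETH. ∎

**Remark 4.3.** Theorem 4.2 and Remark 3.2 agree in the leading constant. Under ETH, they agree up to an additive term $O(\log\log m)$. The theorem applies in particular to any polynomial-time implementation of the method of [9] that returns feasible points, however the starting points and penalty parameters are chosen.

## 5 Acyclic networks with small subsidies

The networks of Section 4 contain directed cycles, and some travel costs $c_a+T_a$ are negative. We now remove both features. In an acyclic network, the follower can use the shortcuts that cross the route to skip parts of it. We arrange the costs so that a path which skips enough to avoid all conflicts is expensive.

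Let $H$ be a graph with vertices $1,\dots,n$ and edge set $E\ne\emptyset$. Let $q\ge2$ be a number of colours, and put $\omega:=2|E|$. We construct a *frame* $J$ from toll-free arcs and *lane arcs*. The lane arcs will later be replaced by subnetworks.

**Cells.** A cell occupies columns $0,\dots,q\omega$. With subscripts denoting columns, its nodes are

$$
L_x\ \ (0\le x\le(q-1)\omega),\qquad U_x\ \ (\omega\le x\le q\omega),\qquad M_x\ \ (0<x<q\omega,\ \omega\nmid x).
$$

Its lane arcs are the arcs $(L_x,L_{x+1})$ and $(U_x,U_{x+1})$, together with the arcs of the $q$ *ramps*

$$
L_{(\kappa-1)\omega}\to M_{(\kappa-1)\omega+1}\to\cdots\to M_{\kappa\omega-1}\to U_{\kappa\omega},\qquad\kappa=1,\dots,q .
$$

Ramp $\kappa$ crosses $|E|$ odd columns. We label them $(\kappa,e)$, $e\in E$, in a fixed order.

In a cell *of vertex $i$*, we split $M_x$ whenever its column has a label $(\kappa,e)$ with $i\in e$. The ramp then enters a node $M_x^-$, follows a toll-free *switch* $(M_x^-,M_x^+)$ and continues from $M_x^+$.

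**Rows.** Row $i$ consists of $4n$ cells of vertex $i$ in series, where the node $U_{q\omega}$ of one cell is the node $L_0$ of the next. It occupies columns $0,\dots,W$, with $W:=4nq\omega$. Below it lies a *return lane* $R_W\to\cdots\to R_0$ made of lane arcs. The rows $1,\dots,n$, each followed by its return lane, are stacked from top to bottom.

**Columns.** Within a row, the nodes present in a column are ordered from top to bottom as $U,M,L$, with $M^+$ above $M^-$. Consecutive nodes of a column are joined by a toll-free downward arc, unless they are already joined by a switch.

An even column is therefore a downward path. An odd column has exactly two switches, which lie in the rows of the two ends of its edge. They point upwards and divide the column into a *top*, a *middle* and a *bottom* part.

**Terminals.** Toll-free arcs lead from $s$ to the top node of every column, and from the bottom node of every odd column to $t$. One final lane arc leads from the node $R_0$ of the last return lane to $t$.

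**Costs.** Put $\Gamma:=2Wn$. Define a clock $\tau$ by $\tau(s)=0$, $\tau(t)=\Gamma$ and, in column $x$,

$$
\tau=2W(i-1)+x\ \text{ in row }i,\qquad\tau=2Wi-x\ \text{ on its return lane}.
$$

Every toll-free arc $(u,v)$ has cost $\tau(v)-\tau(u)\ge0$. The final lane arc leaves the clock unchanged, and every other lane arc advances it by $1$.

The lane arcs between two neighbouring columns respect the vertical order, so $J$ is plane. The clock would be constant on a directed cycle, and the cycle would thus lie in a single column. This is impossible, so $J$ is acyclic.

Let $J_0$ be a single tolled arc of cost zero. For $h\ge1$, obtain $J_h$ from $J$ by replacing every lane arc with a copy of $J_{h-1}$. All these networks are plane and acyclic.

**Lemma 5.1.** *Let $H$ be $q$-colourable and $\theta\in\mathbb R$. Then $J_h$ has an admissible potential with $\pi(t)-\pi(s)=\theta$ and a tight $s$–$t$ path of cost zero, such that every tolled arc has tension in $\{0,\theta,-\theta\}$.*

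**Proof:** We use induction on $h$, the case $h=0$ being clear. Fix a proper colouring. In the frame, take the path that enters column $0$ from $s$, follows in every cell of row $i$ the ramp of the colour of $i$, and runs along every return lane. Its toll-free arcs are the first arc, switches, and arcs in columns $0$ and $W$. All of them have cost zero.

If $\theta\le0$, put $\pi(t)=\theta$ and $\pi=0$ on the rest of the frame. This is admissible, and the path is tight.

If $\theta>0$, put $\pi(t)=\theta$, and put $\pi=0$ at $s$ and on the even columns. Consider an odd column labelled $(\kappa,\{i,j\})$ with $i<j$. Put $\pi=0$ on its top part and $\pi=\theta$ on its bottom part. On the middle part, put $\pi=0$ if $i$ has colour $\kappa$, and $\pi=\theta$ otherwise.

Every switch now has tension $0$ or $-\theta$, and every other toll-free arc has tension $0$. If the path uses the switch of this column in row $i$, then $i$ has colour $\kappa$, and the switch is tight. If it uses the switch in row $j$, then $j$ has colour $\kappa$. In that case $i$ does not, so this switch is tight as well.

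In both cases, every lane arc has tension in $\{0,\theta,-\theta\}$. The induction hypothesis extends the potential into all copies of $J_{h-1}$ and the path into those that it crosses. ∎

An $s$–$t$ path $P$ in $J_h$, $h\ge1$, induces a path $\bar P$ in the frame. Its *frame cost* is the total cost of the toll-free arcs of $\bar P$.

**Lemma 5.2.** *Let $h\ge1$, let $\pi$ be admissible on $J_h$ with $\theta:=\pi(t)-\pi(s)$, and let $P$ be a tight $s$–$t$ path.*

*(i) The path $P$ crosses a copy of $J_{h-1}$ whose tension is at least $\theta-\Gamma$.*

*(ii) Let $\varepsilon\in(0,1)$. If $\theta>\Gamma$ and the frame cost of $P$ is less than $(1-\varepsilon)\Gamma$, one can read off from $P$ a proper $q$-colouring of an induced subgraph of $H$ with more than $\varepsilon n-1$ vertices.*

**Proof:** For (i), let $Z$ consist of $t$ and the bottom parts of the odd columns. No toll-free arc of the frame enters $Z$ from outside. The first arc $(u,v)$ of $\bar P$ that enters $Z$ is therefore a lane arc, and $u$ lies in an even column. There are toll-free paths from $s$ to $u$ and from $v$ to $t$, of costs $\tau(u)$ and $\Gamma-\tau(v)$. Admissibility gives

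$$
\pi(v)-\pi(u)\ge\theta-\Gamma+\tau(v)-\tau(u)\ge\theta-\Gamma .
$$

As for (ii), the clock advances by $\Gamma$ along $\bar P$, and the toll-free arcs account for the frame cost. So $\bar P$ makes more than $\varepsilon\Gamma=2\varepsilon Wn$ horizontal steps. The steps to the left outnumber those to the right by at most $W$. Hence more than $\varepsilon Wn-W/2$ steps go to the right.

The part of $\bar P$ in a given row is a single subpath, which never moves left. If it makes $p$ steps to the right, it completely crosses at least $4np/W-2$ cells. Summing over the rows, the number of completely crossed cells exceeds

$$
4n(\varepsilon n-\tfrac12)-2n=4n(\varepsilon n-1).
$$

Thus one of the $4n$ horizontal cell positions is completely crossed in more than $\varepsilon n-1$ rows. Fix this position.

Let $i$ be such a row, and consider the first of the nodes $U_\omega,\dots,U_{q\omega}$ of its cell that $\bar P$ visits. This node is entered by the last arc of some ramp $\kappa$. Within the cell, an interior node of a ramp can be entered only from its predecessor on the ramp or from a node $U_x$. No node $U_x$ has been visited before. Going backwards, we see that $\bar P$ contains the whole ramp, including its switches. Give $i$ the colour $\kappa$.

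Suppose that adjacent vertices $i,j$ receive the same colour $\kappa$. At the fixed position, both switches of the column labelled $(\kappa,\{i,j\})$ then lie on $P$, so both have tension zero. Adding the inequalities (3.1) from $s$ down this column to $t$ gives $\theta\le\Gamma$, a contradiction. ∎

**Theorem 5.3.** *Fix a rational $\delta\in(0,1)$. Consider (1.2) on acyclic planar networks with one commodity, positive costs and $l_a=-\delta c_a$.*

*(i) No algorithm has constant ratio, unless P = NP.*

*(ii) Under ETH, no algorithm has ratio $o(\log m/\log\log m)$.*

**Proof:** Let $h\ge3$, and add to $J_h$ a toll-free arc $(s,t)$ of cost $h\Gamma$. We first ignore the lower bounds. If $H$ is $q$-colourable, Lemma 5.1 and Proposition 3.1(ii) give the revenue $h\Gamma$, with all tolls at least $-h\Gamma$.

Conversely, take a feasible point with revenue greater than $2\Gamma$. Proposition 3.1(i) gives an admissible potential and a tight path $P$ in $J_h$ such that $\theta:=\pi(t)-\pi(s)$ satisfies

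$$
\theta\le h\Gamma,\qquad\theta-c(P)>2\Gamma.\tag{5.1}
$$

Repeated use of Lemma 5.2(i) yields nested copies of $J_h,J_{h-1},\dots,J_1$, all crossed by $P$. The $j$th of them has tension at least $\theta-(j-1)\Gamma$. This exceeds $\Gamma$ whenever $j<\theta/\Gamma$, hence for at least $\theta/\Gamma-1$ copies.

The frames of these copies have disjoint sets of toll-free arcs. If $P$ had frame cost at least $(1-1/h)\Gamma$ in each, we would get

$$
\theta-c(P)\le\theta-(1-1/h)(\theta-\Gamma)\le\theta/h+\Gamma\le2\Gamma,
$$

contrary to (5.1). So Lemma 5.2(ii) applies to one of the copies with $\varepsilon=1/h$. It colours more than $n/h-1$ vertices properly.

To introduce the lower bounds, let $\nu$ be a topological numbering of the nodes. Add $\lceil h\Gamma/\delta\rceil(\nu(v)-\nu(u))$ to the cost of every arc $(u,v)$. All unit $s$–$t$ flows become more expensive by the same amount, so the follower's responses and the revenues do not change. All costs are now positive, and $-\delta c_a\le-h\Gamma$. Both conclusions above therefore hold with $l_a=-\delta c_a$.

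For $q\le n$, the instance has size $n^{O(h)}$, and $m\ge2^h$. Suppose that an algorithm has ratio less than $h/2$ on these instances. Given a $q$-colourable graph, it colours more than $n/h-1$ vertices with $q$ colours.

Remove these vertices and repeat with fresh colours, keeping $h$ and $q$ fixed. Stop when no edge remains or at most $2h$ vertices remain, and finish with at most $2h$ further colours. Each round removes at least a fraction $1/(2h)$ of the remaining vertices, so $O(qh\log n)$ colours are used. Trying every $q\le n$, we approximate the chromatic number within $O(h\log n)$ in time $n^{O(h)}$.

For (i), choose a constant $h$ larger than twice the ratio. Then P = NP by [11].

For (ii), fix $\eta\in(0,\frac12)$ and take $h=\lceil n^\eta\rceil$. We have $\log m=O(h\log n)$ and $\log\log m\ge\eta\log n$. A ratio $o(\log m/\log\log m)$ is thus less than $h/2$ for large $n$. The chromatic number could then be approximated within $\sqrt n$ in time $2^{O(n^\eta\log n)}$. This task is NP-hard [11], and $\eta$ may be arbitrarily small, so ETH fails. ∎

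## 6 Application to nonnegative tolls

The grid idea also works without subsidies if one commodity travels along the lines and another along the columns. We combine it with geometrically scaled demands, a standard device in hardness proofs for pricing; cf. [2].

**Theorem 6.1.** *Consider (1.2) on planar networks with $l=0$, and let $\varepsilon\in(0,1)$. Unless P = NP, the following assertions hold.*

*(i) For fixed $K\ge2$, no algorithm has ratio $K-\varepsilon$.*

*(ii) If $K$ is part of the input, no algorithm has ratio $m^{1-\varepsilon}$.*

**Proof:** Take an instance $S_1,\dots,S_k$ of Set Splitting, and let $w$ be the number of its columns $(e,i)$, ordered as in Section 4. Put $\Lambda:=\lfloor2kK^2/\varepsilon\rfloor+1$. Commodity $j$ travels from $s_j$ to $t_j$ and has demand $\Lambda^{K-j}$.

For $j=2,\dots,K$, we place a grid $G_j$ between $s_{j-1}$ and $s_j$. It has the $w$ columns and $2k$ *bands*, numbered from top to bottom. Each band has an upper and a lower line, both directed to the right. Below them, every band except the last has a return line directed to the left. *Links* lead

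- from $s_{j-1}$ to the left end of the first lower line;
- from the right end of each upper line to the right end of the return line of its band, or to $s_j$ in the last band;
- from the left end of each return line to the left end of the next lower line.

Links and horizontal arcs are toll-free and have cost $\Lambda^K$.

Each column is directed upwards, from a new node $b_j$ to $t_j$. Between bands $k$ and $k+1$, the columns with the same element pass through a common extra node. A vertical arc from the lower to the upper line of a band is a *rung*. In bands $i$ and $k+i$, the rungs in the columns $(e,i)$ are tolled and have cost zero. The other rungs are toll-free and have cost $\Lambda^{j-1}$. All remaining vertical arcs are toll-free and have cost zero.

The links are the only downward arcs. A path through a grid must therefore use them in order, and it takes exactly one rung in each band. Apart from rungs, all paths from $s_j$ to $s_K$ have the same cost $C_j$, with $C_K=0$. We complete the network with

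- toll-free arcs $(s_K,b_j)$ of cost zero, for $j\ge2$;
- tolled arcs $(s_K,t_j)$ of cost zero, for all $j$;
- toll-free arcs $(s_j,t_j)$ of cost $C_j+\Lambda^j$, for all $j$.

Stack the grids vertically. Draw the first link of $G_j$ to the left of $t_j$ and its last link to the right of $b_j$. The nodes $b_j$ then lie on the left boundary, and $t_1,s_1,\dots,t_K,s_K$ lie in this order on the right boundary. The added arcs can be drawn along these boundaries without crossings, so the network is planar.

Every route of commodity $j$, other than the arc $(s_j,t_j)$, begins with a path from $s_j$ to $s_K$. Hence every route has cost at least $C_j$ without tolls. The commodity pays at most $\Lambda^j$ per unit, and at most $\Lambda^K$ in total.

Suppose that $X$ and its complement both meet every $S_i$. In each grid, put toll zero on the tolled rungs with $e\in X$ in the first $k$ bands, and on those with $e\notin X$ in the last $k$ bands. Put toll $\Lambda^K$ on the other tolled rungs, and toll $\Lambda^j$ on $(s_K,t_j)$.

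The distance from $s_j$ to $s_K$ is then $C_j$. A purely vertical path from $b_j$ to $t_j$ meets one tolled rung in each half of the grid, both with the same element. One of them has toll $\Lambda^K$. Any other path from $s_K$ to $t_j$ through the grids uses a link or a horizontal arc. The route through the arc $(s_K,t_j)$ is therefore shortest for every $j$, and the revenue is $K\Lambda^K$.

Now suppose that the instance is not splittable, and consider a feasible point with positive revenue. Let $p$ be the smallest commodity that pays a toll, and take a shortest route of $p$ with positive toll. Its tolls sum to at most $\Lambda^p$. Its cost without tolls is less than $C_p+\Lambda^p$, so it uses only tolled rungs between $s_p$ and $s_K$.

Fix $j>p$. In each half of $G_j$, the elements of these rungs meet every $S_i$. Some element thus occurs in both halves. Commodity $j$ can follow the route from $s_j$ to $s_K$, pass to $b_j$, and climb to $t_j$ through the two corresponding rungs. Including tolls, this costs at most

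$$
C_j+2\Lambda^p+(2k-2)\Lambda^{j-1}\le C_j+2k\Lambda^{j-1}.
$$

Commodity $j$ therefore pays at most $2k\Lambda^{K-1}$ in total. The revenue is at most $\Lambda^K(1+2kK/\Lambda)$, and the ratio between the two cases exceeds $K-\varepsilon$. This proves (i).

For (ii), take $K=\lceil(4w+2)^{1/\varepsilon}\rceil$. The encoding length remains polynomial. Since $m\le K(2w+1)$, we have $m^{1-\varepsilon}\le K/2<K-\varepsilon$. ∎

Applying Theorem 2.1 to each commodity separately and keeping the best toll vector gives the ratio $K(\frac12\log m+1)$. So the linear dependence on $K$ in Theorem 6.1 is tight up to a logarithmic factor. With one positive lower bound, no comparable guarantee is possible even for one commodity.

**Theorem 6.2.** *Consider (1.2) on acyclic planar networks with one commodity, where one lower bound is positive and all others are zero. For every fixed $p\in\mathbb N$, no algorithm has ratio $2^{m^p}$, unless P = NP.*

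**Proof:** Let $a_1,\dots,a_n$, with sum $2B$, be an instance of Partition. Put $m:=4n+1$ and $\Lambda:=(2B+2)2^{m^p}$. The network has nodes $u_0=s,u_1,\dots,u_n$ and $v_n,\dots,v_1,v_0=t$, further nodes $u_i',v_i'$ for $i=1,\dots,n$, and a node $z$. Its arcs are as follows.

| Arcs | Type | Cost |
|---|---|---|
| $(u_{i-1},u_i)$, $(v_i,v_{i-1})$ | toll-free | $a_i$ |
| $(u_{i-1},u_i')$, $(u_i',u_i)$, $(v_i,v_i')$, $(v_i',v_{i-1})$ | tolled, lower bound $0$ | $0$ |
| $(u_n,v_n)$ | tolled, lower bound $\Lambda$ | $0$ |
| $(u_i',v_i')$ | toll-free | $\Lambda-1$ |
| $(s,z)$, $(u_n,z)$, $(z,v_n)$, $(z,t)$ | toll-free | $B$, $0$, $\Lambda$, $\Lambda+B$, respectively |

Draw the nodes $u_i$ and $v_i$ on two parallel lines, the primed nodes between them, and $z$ in the outer face. The network is planar and acyclic.

Suppose that $\sum_{i\in I}a_i=B$. Put toll $\Lambda$ on $(u_n,v_n)$. Put toll zero on the detours through $u_i'$ for $i\notin I$ and through $v_i'$ for $i\in I$. Put toll $\Lambda+2B+1$ on the other tolled arcs. Every route through an arc $(u_i',v_i')$ meets one of these prohibitive tolls. The distances from $s$ to $u_n$ and from $v_n$ to $t$ both equal $B$. Hence a route through $(u_n,v_n)$ is shortest, and the revenue is $\Lambda$.

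Conversely, suppose that, for some tolls $T\ge l$, a shortest route uses $(u_n,v_n)$. It cannot visit both $u_i'$ and $v_i'$, because the arc $(u_i',v_i')$ would shorten it. So it pays each $a_i$ before $u_n$ or after $v_n$. Comparison with $s\to z\to v_n$ shows that its part up to $u_n$ costs at most $B$. Comparison with $u_n\to z\to t$ shows the same for its part after $v_n$. The numbers paid in the first part therefore sum to exactly $B$.

If Partition has no solution, every shortest route thus avoids $(u_n,v_n)$. Its cost is at least $\Lambda-1$ without tolls and at most $\Lambda+2B$ with tolls. The revenue is at most $2B+1<\Lambda/2^{m^p}$. ∎

**Remark 6.3.** Theorems 6.1(ii) and 6.2 use exponentially large numbers, whereas Theorems 4.2(i), 5.3(i) and 6.1(i) use polynomially bounded ones. None of our results covers one commodity with $l=0$. In that case the potential cannot decrease along the follower's route, while the constructions of Sections 4 and 5 need it to rise and fall many times. We leave the approximability of this case on planar networks open.
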